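# Hardy–Weinberg mixtures can require almost as many populations as there are multilocus genotypes

Claude

*Autonomous unpublished manuscript*

**Abstract.** Model-based clustering describes multilocus genotypes by a mixture of populations in Hardy–Weinberg and linkage equilibrium. Toussile and Gassiat proved that the Bayesian Information Criterion (BIC) consistently estimates the smallest number of populations in such a mixture, provided that all genotypes have positive probability and that this number does not exceed a given cap. By counting parameters they set the cap at $N/(D+1)$, where $N$ is the number of genotypes and $D$ is the number of free allele frequencies in one population.

We study how far the cap must be raised to cover every mixture. For $L$ diploid loci with at most $A$ alleles each, we construct a positive mixture that requires at least $N-C_AL$ populations, where $C_A$ is a large constant depending only on $A$. Conversely, $N-D$ populations always suffice. For biallelic loci the largest number of populations is therefore $3^L-\Theta(L)$, whereas parameter counting gives $3^L/(L+1)$. The sum-of-squares method used for such lower bounds leaves a gap exponential in $L$.

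*Keywords:* Model-Based Clustering, Number of Populations, BIC, Carathéodory Number, Population Genetics

## 1. Introduction

The number of populations in a sample is usually defined through a mixture model. One genotype distribution $P$ may have many representations as a mixture, so Toussile and Gassiat (2008) [12] take as their target the smallest possible number $K(P)$ of populations. Their consistency theorem applies when $P$ is positive and $K(P)\le K_{\max}$. For $L$ loci with $A_1,\dots,A_L$ alleles, they choose

$$K_{\max}=\frac{N}{D+1},\qquad N=\prod_{l=1}^L\frac{A_l(A_l+1)}2,\qquad D=\sum_{l=1}^L(A_l-1).\tag{1}$$

Above this value a model has too many parameters to be identifiable as a whole. However, $K(P)$ remains well defined, and their proof works with any fixed cap. The range to which the theorem extends thus ends at

$$K^*=\max_P K(P),$$

where the maximum is over all finite mixtures. Carathéodory's theorem gives $K^*\le N$.

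Several related numbers have been studied. Montúfar (2013) [8] showed that the answer for $L$ *haploid* biallelic loci is $2^{L-1}$, half the number of genotypes. For one diploid locus, $K^*$ is the largest cp-rank of a completely positive matrix of order $A_1$. Bomze et al. (2015) [2] proved that it is $N-O(A_1^{3/2})$, and Lavi (2026) [7] reached $N-O(A_1)$.

For many loci, the closest work known to us is that of di Dio and Kummer (2021) [3], who bound Carathéodory numbers of moment problems by means of sums of squares. Adapted to our setting in Section 4, their method gives

$$K^*\ge N-DM+\binom D2,\qquad M=\prod_l A_l.\tag{2}$$

For biallelic loci this is $3^L-L2^L+\binom L2$.

Our main result reduces the exponential gap in (2) to a linear one when the numbers of alleles are bounded. A short upper bound shows that the linear order cannot be improved. The construction replaces sums of squares by polynomials derived from the arithmetic–geometric mean inequality, a class studied by Reznick (1989) [9]. We let their coefficients be products over the loci. A bounded number of loci then adjust to produce equality, while all the others range freely over a finite grid.

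Section 2 contains the model and the auxiliary lemmas. The bounds on $K^*$ and their consequence for the BIC are proved in Section 3. Section 4 gives examples with few loci.

## 2. Model and methods

### 2.1. Notations

We assume that $2\le A_l\le A$ for every $l$. Let $\Delta_l$ be the simplex of allele frequencies at locus $l$, let $\Delta=\prod_l\Delta_l$, and let $\Delta^\circ$ be its interior. A population with frequencies $p\in\Delta$ gives the genotype $x=(\{x_1^l,x_2^l\})_l$ the probability

$$P_p(x)=\prod_{l=1}^L\bigl(2-\mathbf 1_{[x_1^l=x_2^l]}\bigr)\,p_{l,x_1^l}\,p_{l,x_2^l}.$$

Let $\mathcal M_K$ be the compact set of mixtures $\sum_{k=1}^K\pi_kP_{p_k}$, and let $\mathcal D=\bigcup_K\mathcal M_K$. For $P\in\mathcal D$, put $K(P)=\min\{K:P\in\mathcal M_K\}$. This agrees with [12], since a model with $K$ populations and selected loci is contained in $\mathcal M_K$. The positivity assumption of [12] is

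$$(H):\quad P(x)>0\ \text{ for every genotype }x.$$

Let $V_l$ be the space of quadratic forms in the frequencies at locus $l$, and let $V=\bigotimes_lV_l$. By dropping one coordinate, we also regard $\Delta_l$ as a subset of $\mathbb R^{A_l-1}$, and $V_l$ as the space of polynomials of degree at most two.

The $N$ functions $p\mapsto P_p(x)$ form a basis of $V$. Hence $\mathcal D$ is a convex body of dimension $N-1$. For $f\in V$, the number

$$\langle P,f\rangle=\sum_k\pi_kf(p_k)$$

does not depend on the representation of $P$. For $Z\subset\Delta$, let $I(Z)$ be the space of elements of $V$ that vanish on $Z$. By duality,

$$\dim\operatorname{span}\{P_p:p\in Z\}=N-\dim I(Z).\tag{3}$$

### 2.2. Mixtures supported on a finite zero set

The next lemma is a standard principle, found in [2] and [4], with a small change that lets us ignore the boundary of $\Delta$.

**Lemma 2.1.** *Let $F\in V$ be nonnegative on $\Delta^\circ$, with a finite non-empty zero set $Z$ in $\Delta^\circ$. Then some $P_0\in\mathcal D$ satisfies $(H)$ and $K(P_0)=N-\dim I(Z)$, and has only finitely many representations with $K(P_0)$ populations.*

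**Proof of Lemma 2.1:** Compose $F$ with a slight contraction of each $\Delta_l$ towards its barycentre. This is an invertible linear change of variables at each locus, so it preserves $V$ and $\dim I(Z)$. We may therefore assume that $F$ is positive on the boundary of $\Delta$.

Put $r=N-\dim I(Z)$. By (3), some mixture $P_0$ of the $P_p$, $p\in Z$, lies in none of the finitely many subspaces spanned by fewer than $r$ of them. It satisfies $(H)$, and Carathéodory's theorem gives $K(P_0)\le r$.

Since $\langle P_0,F\rangle=0$, every representation of $P_0$ uses only points of $Z$. It needs at least $r$ of them. If it uses exactly $r$, their distributions are linearly independent, so the weights are determined. ∎

Suppose that $F$ is a sum of squares of multilinear forms, and let $g\ne0$ be one of them. Then $I(Z)$ contains the product of $g$ with every multilinear form, so $\dim I(Z)\ge M\ge2^L$. A different kind of $F$ is needed.

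### 2.3. Quadratic polynomials with prescribed contact points

**Lemma 2.2.** *Let $w_1,\dots,w_r$ be distinct points of a Euclidean space, $r\ge2$, and put $f_j(y)=|y-w_j|^2$. For small $\varepsilon>0$ there are affine functions $\ell_j$ such that the polynomials*

$$q_j=\varepsilon^{-1/r}\,\tilde q_j,\qquad \tilde q_j=f_j+\varepsilon\ell_j,$$

*are positive and satisfy $\prod_jq_j\ge1$, with equality exactly at $w_1,\dots,w_r$. As $\varepsilon\to0$, each $\ell_j$ converges to an affine function that is positive at $w_j$.*

**Proof of Lemma 2.2:** Put $\rho_j=1/\prod_{i\ne j}\tilde q_i$. We require $\ell_j$ to be the first-order Taylor polynomial of $\rho_j$ at $w_j$. This is a system $\ell=\Psi(\varepsilon\ell)$ with $\Psi$ smooth near $0$. The implicit function theorem gives a solution that converges to $\Psi(0)$. In particular, $\ell_j(w_j)\to1/\prod_{i\ne j}f_i(w_j)>0$. For small $\varepsilon$,

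$$\tilde q_j\ge\varepsilon\ell_j(w_j)-\varepsilon^2|\nabla\ell_j|^2/4>0.$$

On a fixed small ball around $w_j$, Taylor's formula gives $|\ell_j-\rho_j|\le cf_j$ with $c$ independent of $\varepsilon$. On this ball,

$$\prod_iq_i-1=\frac{f_j+\varepsilon(\ell_j-\rho_j)}{\varepsilon\rho_j}\ge\frac{(1-c\varepsilon)f_j}{\varepsilon\rho_j},$$

and both sides vanish at $w_j$. Outside these balls, $\tilde q_i\ge f_i/2$ is bounded away from zero for small $\varepsilon$. There $\prod_iq_i=\varepsilon^{-1}\prod_i\tilde q_i>1$. ∎

We now fix constants that depend only on $A$:

$$G=\frac{A(A+1)}2,\qquad \kappa=2G+1,\qquad J=\kappa^2=2s+1.$$

A family of points is called *generic* if all its coordinates are algebraically independent over $\mathbb Q$. We use the following fact.

> $(\ast)$ Let a space of polynomials of dimension at most $r$ be spanned by polynomials with coefficients in a field $\mathbb K\subset\mathbb R$. Then no nonzero element of it vanishes at $r$ points whose coordinates are algebraically independent over $\mathbb K$.

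Indeed, the evaluation determinant of a basis is a nonzero polynomial over $\mathbb K$ in the coordinates.

At each locus $l$ under consideration, take a set $T_l$ of $J$ numbered points in the interior of $\Delta_l$, the whole family being generic. Let $q_{1,l},\dots,q_{J,l}$ be given by Lemma 2.2, and put $q_{0,l}=1$. Let $E_l$ be the space of real functions on $T_l$. By $(\ast)$, restriction embeds $V_l$ in $E_l$.

Let $\Lambda=\mathbb Z^J/\mathbb Z(1,\dots,1)$. Write $e_1,\dots,e_J$ for the classes of the unit vectors, and put $e_0=0$. Since $\prod_jq_{j,l}=1$ on $T_l$, the function

$$q_l^\nu=\prod_{j=1}^Jq_{j,l}^{\nu_j}\in E_l$$

is well defined for $\nu\in\Lambda$.

**Lemma 2.3.** *For every nonzero $\nu\in\Lambda$ there is an index $j(\nu)\in\{0,\dots,J\}$, independent of $l$, such that for small $\varepsilon$,*

$$\{h\in V_l:\ q_l^\nu h\in V_l\}\subset\mathbb R\,q_{j(\nu),l}.$$

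*In particular, $q_l^\nu$ is not constant on $T_l$.*

**Proof of Lemma 2.3:** We omit $l$ from the points and polynomials. As $J$ is odd, $\nu$ has an integer representative with median zero. Up to a constant factor in $h'$, we must solve

$$h'(w_j)=\tilde q^{\,\nu}(w_j)\,h(w_j),\qquad j=1,\dots,J,\tag{4}$$

for $h,h'\in V_l$. The ratio $\tilde q^{\,\nu}(w_j)/\varepsilon^{\nu_j}$ has a positive limit. Divide the equations with $\nu_j<0$ by $\tilde q^{\,\nu}(w_j)$. The system then converges to

$$h'(w_j)=0\ \ (\nu_j>0),\qquad h(w_j)=0\ \ (\nu_j<0),\qquad h'(w_j)=f^\nu(w_j)h(w_j)\ \ (\nu_j=0),$$

where $f^\nu=\prod_if_i^{\nu_i}$. For small $\varepsilon$, the solution space of (4) has dimension at most that of this limit system.

Suppose that at least $G$ entries of $\nu$ are positive. Then the limit system gives $h'=0$ by $(\ast)$. So $h$ vanishes at the points with $\nu_j\le0$. There are at least $J/2\ge G$ of them, and thus $h=0$. The case of at least $G$ negative entries is symmetric.

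Otherwise, at least $J-2G\ge2G$ entries are zero. Write $\nu=\nu^+-\nu^-$. The polynomial $h'f^{\nu^-}-hf^{\nu^+}$ vanishes at the corresponding points. It belongs to a space of dimension at most $2G$, defined over the field generated by the coordinates of the other points. By $(\ast)$,

$$h'f^{\nu^-}=hf^{\nu^+}$$

identically. The $f_j$ are pairwise coprime in the real polynomial ring and have degree two. A nonzero solution therefore forces $\nu=e_i-e_j$ for distinct $i,j\in\{0,\dots,J\}$, and it is unique up to scale.

In that case $q^\nu q_j=q_i$ provides a solution for every $\varepsilon$, and we take $j(\nu)=j$. In all other cases we may take $j(\nu)=0$. ∎

Let $\overline E_l$ be the quotient of $E_l$ by the constant functions. Let $\overline U_{j,l}$ be the image of $q_{j,l}^{-1}V_l$ in $\overline E_l$.

**Lemma 2.4.** *For $l\ne l'$ and small $\varepsilon$, the sum of the subspaces $\overline U_{j,l}\otimes\overline U_{j,l'}$, $j=0,\dots,J$, is direct.*

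**Proof of Lemma 2.4:** Primes refer to locus $l'$. Let $\phi$ range over the monomials of degree one or two. The space $\overline U_{0,l}$ is spanned by the classes of $u_{0,\phi}=(\phi(w_i))_i$. For $j\ge1$ we have $q_j(w_j)\ne0$, so $\overline U_{j,l}$ is spanned by the classes of $\phi(\cdot-w_j)/\tilde q_j$. As $\varepsilon\to0$, these functions converge on $T_l$ to

$$u_{j,\phi}(i)=\frac{\phi(w_i-w_j)}{|w_i-w_j|^2}\quad(i\ne j),\qquad u_{j,\phi}(j)=0.$$

It suffices to show that the classes of all the $u_{j,\phi}\otimes u'_{j,\phi'}$ are linearly independent. The relevant minors are rational functions over $\mathbb Q$ of the points. By genericity, it is enough to find one configuration for which independence holds.

Index the $J=\kappa^2$ points by the cells $(a,b)$ of a square array. Take generic points $c_1,\dots,c_\kappa$ and $c'_1,\dots,c'_\kappa$, and set

$$w_{ab}=c_a+\tau c_b,\qquad w'_{ab}=c'_b+\tau c'_a.$$

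For $j=(a,b)$, multiply $u_{j,\phi}$ by $\tau^{2-\deg\phi}$ and let $\tau\to0$. The limit is constant on each row other than row $a$. On row $a$ it equals

$$\frac{\phi(c_{b'}-c_b)}{|c_{b'}-c_b|^2}\ \text{ at }b'\ne b,\qquad 0\ \text{ at }b.$$

As $\phi$ varies, these row vectors are independent modulo constants. Indeed, a constant combination is zero, because it vanishes at $b$. Its numerator then vanishes at $\kappa\ge G$ generic points, so it is zero by $(\ast)$. The same statements hold at $l'$, with columns in place of rows.

Consider a linear relation among the limit tensors. In the first factor, restrict to row $a$ modulo constants. In the second, restrict to column $b$ modulo constants. Only the terms with $j=(a,b)$ survive, since the limit of $u_{0,\phi}$ is also constant on rows. Their coefficients must therefore vanish.

This leaves the terms with $j=0$. They are independent, because the vectors $(\phi(c_a))_a$ are independent modulo constants by $(\ast)$, and likewise at $l'$. Independence holds in the limit, and hence for small $\tau>0$. ∎

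## 3. The largest number of populations

**Theorem 3.1.** *For every $A\ge2$ there is a constant $C_A$ such that, for all $L$ and all $A_1,\dots,A_L\in\{2,\dots,A\}$,*

$$N-C_AL\ \le\ K^*\ \le\ N-D.$$

*In particular, $L\le N-K^*\le C_AL$. The lower bound is achieved by a distribution $P_0$ that satisfies $(H)$ and has only finitely many representations with $K(P_0)$ populations.*

The lower bound rests on the following dimension estimate. For a set $\mathcal L$ of loci equipped as in Section 2.3, put

$$T=\prod_{l\in\mathcal L}T_l,\qquad Q_j(y)=\prod_{l\in\mathcal L}q_{j,l}(y_l),\qquad Q^\nu(y)=\prod_{l\in\mathcal L}q_l^\nu(y_l).$$

**Proposition 3.1.** *Let $\mathcal B\subset\Lambda$ have $B$ elements, put $c=2JB$, and assume that $|\mathcal L|\ge(c+1)\bigl((J+1)B+1\bigr)$. Let $\mathcal R$ be the space of families $(h_\nu)_{\nu\in\mathcal B}$ in $\bigotimes_{l\in\mathcal L}V_l$ such that*

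$$\sum_{\nu\in\mathcal B}Q^\nu h_\nu=0\quad\text{on }T.\tag{5}$$

*For small $\varepsilon$, $\dim\mathcal R\le B(J+1)G\,|\mathcal L|$.*

**Proof of Proposition 3.1:** Let $\mathcal B'=\mathcal B+\{e_0,\dots,e_J\}$. Choose $\varepsilon$ so that Lemma 2.3 holds at every locus for all nonzero differences of elements of $\mathcal B'$, and Lemma 2.4 holds for all pairs of loci. At each locus, the functions $q_l^\xi$, $\xi\in\mathcal B'$, are then pairwise non-proportional.

Take an element of $\mathcal R$ and put $H_\nu=Q^\nu h_\nu$.

• **Step 1: each $H_\nu$ is a sum of terms that differ from some $Q^{\nu+e_j}$ at no more than $c$ loci.**

Partition $\mathcal L$ into blocks of between $J$ and $2J$ loci. For a block $b$, put

$$U_{\nu,b}=\bigotimes_{l\in b}q_l^\nu V_l,\qquad Q_b^\xi=\bigotimes_{l\in b}q_l^\xi.$$

Intersections of tensor products of subspaces are computed factor by factor. Lemma 2.3 therefore gives, for distinct $\nu,\nu'\in\mathcal B$,

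$$U_{\nu,b}\cap U_{\nu',b}\subset\mathbb R\,Q_b^{\nu+e_{j(\nu-\nu')}}.\tag{6}$$

Fix $\nu$. The $J+1$ tensors $Q_b^{\nu+e_j}$ are linearly independent: a product of linear functionals can keep any one of them and annihilate the other $J$, using one locus for each. Extend them to a basis of $U_{\nu,b}$. Call a tensor product of such basis elements, one from each block, a *word*, and expand $H_\nu$ in words.

Suppose that, for every $j$, a given word differs from $Q^{\nu+e_j}$ in at least $B$ blocks. For the elements $\nu'\ne\nu$ of $\mathcal B$, we can then choose distinct blocks $b=b(\nu')$ in which its factor is not $Q_b^{\nu+e_{j(\nu-\nu')}}$.

By (6), the coordinate functional of that factor vanishes on $U_{\nu,b}\cap U_{\nu',b}$. It thus extends to a functional on $\bigotimes_{l\in b}E_l$ that vanishes on $U_{\nu',b}$. In the remaining blocks, extend the coordinate functionals of the word arbitrarily. The product of these functionals annihilates every $H_{\nu'}$ with $\nu'\ne\nu$. Applied to (5), it shows that the word has coefficient zero in $H_\nu$.

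Every word that occurs in $H_\nu$ therefore agrees with some $Q^{\nu+e_j}$ outside at most $c$ loci. Choose complements $W_{j,l}$ with $q_{j,l}^{-1}V_l=\mathbb R1\oplus W_{j,l}$. We obtain

$$H_\nu=\sum_{j=0}^J\ \sum_{\Gamma\subset\mathcal L,\ |\Gamma|\le c}Q^{\nu+e_j}g_{\nu,j,\Gamma},\qquad g_{\nu,j,\Gamma}\in\bigotimes_{l\in\Gamma}W_{j,l}.\tag{7}$$

• **Step 2: only sets with $|\Gamma|\le1$ occur in (7).**

Suppose otherwise. Among all nonzero $g_{\nu,j,\Gamma}$, choose one with $|\Gamma|$ largest, so that $|\Gamma|\ge2$. Put $\xi=\nu+e_j$. For each $\xi'\in\mathcal B'\setminus\{\xi\}$, reserve $c+1$ loci outside $\Gamma$, with disjoint sets for different $\xi'$.

Apply to (5) the tensor product of the following linear maps.

- At $l\in\Gamma$, divide by $q_l^\xi$ and take the class in $\overline E_l$.
- At $l\notin\Gamma$, use a functional equal to $1$ on $q_l^\xi$. If $l$ is reserved for $\xi'$, choose it to vanish on $q_l^{\xi'}$.

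Consider the term of (7) with indices $(\nu',j',\Gamma')$. If $\nu'+e_{j'}=\xi'\ne\xi$, some locus reserved for $\xi'$ lies outside $\Gamma'$, and the term is annihilated. If $\nu'+e_{j'}=\xi$ and $\Gamma\not\subset\Gamma'$, it is annihilated at a locus of $\Gamma\setminus\Gamma'$. If $\Gamma'\supsetneq\Gamma$, it is zero by maximality. What remains is

$$\sum_{j':\ \xi-e_{j'}\in\mathcal B}\overline g_{\xi-e_{j'},\,j',\,\Gamma}=0\quad\text{in }\bigotimes_{l\in\Gamma}\overline E_l.$$

The summand with index $j'$ lies in $\bigotimes_{l\in\Gamma}\overline U_{j',l}$. By Lemma 2.4, applied to two loci of $\Gamma$, every summand is zero. Each $W_{j,l}$ embeds in $\overline E_l$, so $g_{\nu,j,\Gamma}=0$, a contradiction.

Each $H_\nu$ thus belongs to a fixed space of dimension at most $(J+1)\bigl(1+(G-1)|\mathcal L|\bigr)$. Since $H_\nu$ determines $h_\nu$, the bound follows. ∎

**Proof of Theorem 3.1:**

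• **Lower bound.** Put $d=J-1=2s$ and $B=3^d$. Let $L_0$, which depends only on $A$, be such that $\mathcal L=\{d+1,\dots,L\}$ is large enough for Proposition 3.1 whenever $L\ge L_0$. If $L<L_0$, a single population with positive frequencies proves the claim as soon as $C_A\ge G^{L_0}$. We therefore assume that $L\ge L_0$.

*The exponents.* Let $v^1\in\mathbb Z^J$ consist of $s$ entries $1$, then $s$ entries $-1$, then a final $0$. For $2\le i\le d$, obtain $v^i$ from $v^1$ by exchanging entries $i$ and $J$. Writing $\mathbf e_i$ for the unit vectors of $\mathbb Z^J$, we have

$$v^1-v^i=\pm(\mathbf e_i-\mathbf e_J)\quad(2\le i\le d),\qquad v^1=\sum_{i\le d}\pm(\mathbf e_i-\mathbf e_J).$$

So the $v^i$ form a basis of the lattice of integer vectors with sum zero, which is the dual of $\Lambda$. Put $m_j=(v_j^1,\dots,v_j^d)$. Then $\sum_jm_j=0$, and

$$m:\Lambda\to\mathbb Z^d,\qquad m(\nu)=\sum_j\nu_jm_j,$$

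is an isomorphism. For each $i$, exactly $s$ indices $j$ have $m_{j,i}=-1$.

*The first $d$ loci.* At a locus $i\le d$, use the coordinates

$$t_i=\frac{p_{i,1}}{\sigma_i},\qquad z_i=\frac{(p_{i,2},\dots,p_{i,A_i-1})}{\sigma_i},\qquad\text{where }\sigma_i=p_{i,2}+\dots+p_{i,A_i}.$$

In the interior of $\Delta_i$, the variable $t_i$ ranges over $(0,\infty)$, and $z_i$ ranges independently over an open simplex. Division by $\sigma_i^2$ identifies $V_i$ with the polynomials of degree at most two in $(t_i,z_i)$.

If $A_i\ge3$, take a set $T_i$ of $s$ generic values of $z_i$. Lemma 2.2 gives $s$ positive quadratics in $z_i$. Label them $r_{j,i}$ by the $s$ indices $j$ with $m_{j,i}=-1$, and put $r_{j,i}=1$ for the other $j$. If $A_i=2$, then $z_i$ is absent, $T_i$ is a single point, and all $r_{j,i}$ equal $1$. In both cases $\prod_jr_{j,i}\ge1$, with equality exactly on $T_i$. Put $R_j(z)=\prod_{i\le d}r_{j,i}(z_i)$.

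*The polynomial.* Write $y$ for the frequencies at the loci of $\mathcal L$. Choose the $Q_j$ so that Proposition 3.1 holds for

$$\mathcal B=\{\nu\in\Lambda:\ -m(\nu)\in\{0,1,2\}^d\},$$

and define

$$F(t,z,y)=t_1\cdots t_d\left(\sum_{j=1}^Jt^{m_j}R_j(z)Q_j(y)-J\right).\tag{8}$$

In each term, the factor at a locus $i\le d$ is $t_i^2$, $t_i$ or $r_{j,i}(z_i)$. Hence $F\in V$.

The $J$ summands in (8) are positive, and their product is at least one. By the arithmetic–geometric mean inequality, $F\ge0$ on $\Delta^\circ$. Equality holds exactly when $z\in\prod_{i\le d}T_i$, $y\in T$, and every summand equals one.

Fix such a pair $(z,y)$ and put $R^\nu=\prod_jR_j^{\nu_j}$. The map $\nu\mapsto R^\nu(z)Q^\nu(y)$ is a homomorphism from $\Lambda$ to the positive reals. As $m$ is an isomorphism, exactly one positive $t$ makes every summand equal to one. It is given by

$$t^{-m(\nu)}=R^\nu(z)Q^\nu(y),\qquad\nu\in\Lambda.\tag{9}$$

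The zero set $Z$ of $F$ in $\Delta^\circ$ is therefore finite and non-empty.

*The dimension of $I(Z)$.* Write $h\in I(Z)$ as

$$h=\sum_{\nu\in\mathcal B}t^{-m(\nu)}h_\nu(z,y),$$

where $h_\nu$ has degree at most two in each $z_i$ and each $y_l$. By (9), the family $\bigl(R^\nu(z)h_\nu(z,\cdot)\bigr)_\nu$ belongs to $\mathcal R$ for every $z\in\prod_{i\le d}T_i$. There are at most $s^d$ such families. By $(\ast)$ they determine $h$, because $s\ge G$. Hence

$$\dim I(Z)\le s^d\dim\mathcal R\le(3s)^d(J+1)G\,L.$$

Lemma 2.1 now gives the required $P_0$.

• **Upper bound.** We select a representation by optimizing an additional function, an idea used for quadrature rules by Riener and Schweighofer [10]. Since $\mathcal M_{N-D}$ is closed, it suffices to treat $P$ in the interior of $\mathcal D$.

The exponents of the monomials of $V$ have a convex hull of dimension $D$. Choose $\gamma$ in its relative interior, outside all affine subspaces of smaller dimension spanned by these exponents. Put $\varphi(p)=p^\gamma$.

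For each mixture, maximize $\sum_k\pi_k\varphi(p_k)$ over its representations. The maximum is attained, because the convex hull of $\{(P_p,\varphi(p)):p\in\Delta\}$ is compact. It is a concave function on $\mathcal D$, so it has a supporting affine function $\langle\cdot,f\rangle$ at $P$, with $f=\sum_\mu f_\mu p^\mu\in V$. Thus $f\ge\varphi$ on $\Delta$, with equality at the points $p_k$ of an optimal representation of $P$.

Both functions are homogeneous of degree two at each locus. The inequality therefore holds on the whole nonnegative orthant. For any vector $u$, the function $\tau\mapsto(f-\varphi)(e^{\tau u}p_k)$, with coordinatewise multiplication, has a minimum at $0$. Differentiating, and using $\varphi(p_k)=f(p_k)$, we find that

$$f^{(u)}=\sum_\mu f_\mu\,\bigl(u\cdot(\mu-\gamma)\bigr)\,p^\mu\in V$$

vanishes at every $p_k$.

The point $\gamma$ lies in the convex hull of $\{\mu:f_\mu\ne0\}$. Otherwise a separating vector $u$ would give $f(e^{\tau u})/\varphi(e^{\tau u})\to0$ as $\tau\to\infty$. By the choice of $\gamma$, the vectors $\mu-\gamma$ with $f_\mu\ne0$ then span a space of dimension $D$. So do the polynomials $f^{(u)}$. By (3) and Carathéodory's theorem, $K(P)\le N-D$. ∎

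Let $\widehat K_n$ be the number of populations of the model that maximizes the BIC among those with $K\le K_{\max}$, for a sample of size $n$. Theorem 3.1 of [12] gives $\widehat K_n\to K(P_0)$ in probability whenever $P_0\in\mathcal M_{K_{\max}}$ satisfies $(H)$.

**Corollary 3.1.** *Fix the loci and an integer cap. Then $\widehat K_n$ is consistent for every $P_0\in\mathcal D$ satisfying $(H)$ if and only if $K_{\max}\ge K^*$. Thus $K_{\max}=N-D$ suffices, whereas every cap below $N-C_AL$ fails on a non-empty open set of mixtures.*

**Proof of Corollary 3.1:** Sufficiency is the result just quoted. If $K_{\max}<K^*$, the closed set $\mathcal M_{K_{\max}}$ is a proper subset of the convex body $\mathcal D$. It therefore misses a non-empty open subset of the interior of $\mathcal D$. The points of this subset satisfy $(H)$ and $K(P_0)>K_{\max}\ge\widehat K_n$. ∎

## 4. Examples with few loci

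The constant $C_A$ is too large to be useful for small $L$, where (2) is the better bound. The formula in (2) is that of [3, Theorem 4.5], which is stated for polynomials of sufficiently large degree. We check it in our setting and add a uniqueness statement.

**Proposition 4.1.** *Let $L\ge2$ and $r=N-DM+\binom D2$. Then $K^*\ge r$. Moreover, some $P_0$ satisfying $(H)$ has, up to labels, exactly one representation by distinct populations with positive weights, and this representation has $r-1$ populations.*

**Proof of Proposition 4.1:** For $j=1,\dots,D$, let $g_j$ be a product of generic real linear forms, one at each locus. Consider their common zeros on $\prod_l\mathbb P^{A_l-1}(\mathbb C)$. At most $A_l-1$ factors can vanish at locus $l$. So at a common zero exactly that many do, and each $g_j$ has exactly one vanishing factor. The common zeros are therefore finite in number, real and transversal.

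These properties survive small real perturbations, so we may take the $g_j$ to be general real multilinear forms. After a real change of coordinates at each locus, their zero set $Z$ lies in $\Delta^\circ$.

The coordinate ring of the Segre variety is Cohen–Macaulay [6]. The $g_j$ thus form a regular sequence and generate the ideal of $Z$. Consequently $I(Z)$ consists of the sums $\sum_jg_jh_j$ with $h_j$ multilinear, and the only relations are spanned by the $\binom D2$ identities $g_ig_j=g_jg_i$. This gives $\dim I(Z)=DM-\binom D2$. Lemma 2.1 with $F=\sum_jg_j^2$ proves that $K^*\ge r$.

By Bertini's theorem, $Z$ is a general hyperplane section of an irreducible complex curve. The uniform position theorem [1, Chapter III] states that subsets of equal size of such a section impose equally many conditions on forms of a given degree. Hence any $r$ of the $P_p$, $p\in Z$, are linearly independent. Each facet of their convex hull then contains exactly $r-1$ of them. Let $P_0$ be the barycentre of a facet. Every representation of $P_0$ is supported on $Z$, and hence on this facet, so it is unique. ∎

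Table 1 compares the bounds. Its first two rows are designs simulated in [12].

| Numbers of alleles | $N$ | Cap (1), rounded down | Lower bound (2) | Upper bound $N-D$ |
|---|---|---|---|---|
| $(2,2,2,2)$ | 81 | 16 | 23 | 77 |
| $(3,4,3,3,3,4)$ | 129 600 | 8 640 | 111 547 | 129 586 |
| ten biallelic loci | 59 049 | 5 368 | 48 854 | 59 039 |

*Table 1: The parameter-count cap and the bounds on $K^*$.*

## 5. Discussion

With many loci and boundedly many alleles, parameter counting underestimates $K^*$ by a factor asymptotic to $D+1$. Each population has $D+1$ parameters, yet in the worst case it accounts for only about one genotype probability. This does not contradict the theorem of [12], which assumes that the true distribution belongs to a competing model. It shows that, with the cap (1), this assumption is stronger than equilibrium within populations. Nor does it conflict with generic identifiability for few populations [11], since that concerns almost all parameters of a model with $K$ fixed.

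Our examples are worst cases for exact representation. They do not tell us how many populations a finite sample can reveal, or how many give a good approximation in the sense of Bontemps and Toussile [5].

We have not determined the coefficient of $L$ in $N-K^*$, and the constant in our construction is very large. We do not know whether $N-K^*=D+O(1)$ for bounded numbers of alleles. We also do not know whether $N-O(L)$ populations can be reached with a unique representation, rather than with finitely many minimal ones.
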